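# A MULTIPLE-CUT METHOD FOR SEMIDEFINITE FEASIBILITY PROBLEMS WITH A SQUARE-ROOT SPEEDUP FROM WELL-CONDITIONED CUTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex set $\Gamma$ of $m\times m$ symmetric matrices lies between $0$ and $I$, contains a ball of radius $\epsilon$, and is known through an oracle that may return several cuts at each test point. Toh, Zhao, and Sun showed that their analytic center method finds a point of $\Gamma$ in $O^*(m^3\tau p_{\max}\ln p_{\max}/\epsilon^2)$ Newton steps if each call admits at most $p_{\max}\le m$ cuts that pass a conditioning test with constant $\tau$. We give a weighted method that takes one Newton step per call. If $\rho_k\ge1$ is the effective rank of the $k$th group of cuts, measured by the Hessian of the new method, then $\sum_k\sqrt{\rho_k}=O(m^2\ln(1+1/(m\epsilon^2)))$, with no assumption on the cuts. If every unsuccessful call admits at least $p\ge\tau$ cuts that pass the test in this Hessian, then the method, suitably tuned, makes
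$$O\Big(m^2\sqrt{\tau/p}\;\ln\Big(1+\frac{\sqrt{\tau/p}}{m\epsilon^2}\Big)\Big)$$
unsuccessful calls. This is below the optimal single-cut bound by a factor of order at least $\sqrt{p/\tau}$. For $\tau\ge2$, $\epsilon\le1/4$, and $p/\tau$ at most a small multiple of $(m^2/\ln m)^{2/3}$, we prove a matching lower bound on the number of such calls. It holds against an adaptive oracle for all deterministic and randomized methods, whatever metric they use in the test.

**Key words.** cutting plane methods, multiple cuts, weighted analytic center, oracle complexity, semidefinite programming

**AMS subject classifications.** 65K05, 90C22, 90C25, 90C60

## 1. Introduction.

Denote by $\mathcal S^m$ the space of symmetric matrices of order $m$. The semidefinite feasibility problem asks for a point of a convex set $\Gamma$ of positive semidefinite matrices, to which our only access is a separation oracle. Given any $\hat Y\in\mathcal S^m$, the oracle either accepts $\hat Y$ as a member of $\Gamma$ or produces at most $p_{\max}$ matrices $A_i$ of unit Frobenius norm with $A_i\bullet Y\le A_i\bullet\hat Y$ for all $Y\in\Gamma$. In the latter case the call is *unsuccessful*. Our question is how much can be gained from receiving several cuts at once.

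Suppose that $\Gamma$ lies between $0$ and $I$ and contains a ball of radius $\epsilon$. Sun, Toh, and Zhao [18] carried the analysis of the analytic center cutting plane method by Goffin, Luo, and Ye [7] over to this problem. Toh, Zhao, and Sun [20] then treated multiple cuts, building on [8, 12, 23]. Their main result [20, Theorem 4.8] gives, to leading order,
$$O^*(m^3\tau p_{\max}/\epsilon^2)\ \text{cuts}\qquad\text{and}\qquad O^*(m^3\tau p_{\max}\ln p_{\max}/\epsilon^2)\ \text{Newton steps}. \tag{1.1}$$
It requires $p_{\max}\le m$. It also requires the Gram matrix of each group of admitted cuts, formed with an inverse Hessian, to have largest eigenvalue at most $\tau$ times its average eigenvalue. Even for such well-conditioned groups, the bounds (1.1) deteriorate as the groups grow.

Much better bounds are known for other methods that use one cut per call. Atkinson and Vaidya [1] obtained a polynomial method based on analytic centers. Vaidya's volumetric method [21] and its faster successors [9, 11] need $O(m^2\ln(m/\epsilon))$ calls. The best bound we know is due to Obozov and Gasnikov [16, Theorem 2.3]. In the present setting it reads
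$$O\big(1+m^2\ln(1+1/(m\epsilon^2))\big), \tag{1.2}$$
and they show that it is optimal when the search region is a Euclidean ball. Mitchell and Ramaswamy [13] gave multiple-cut variants of standard interior point cutting plane methods that retain the complexity of the originals. Péton and Vial [17] recovered the single-cut bound of the homogeneous method up to a factor $\sqrt p$, for $p$ cuts per call. We know of no earlier bound that is logarithmic in $1/\epsilon$ and decreases with the number of well-conditioned cuts per call.

We prove such a bound. Our method takes one Newton step per call. Let $\rho_k\ge1$ be the trace of the $k$th Gram matrix divided by its largest eigenvalue. For every value $\gamma\ge1$ of a parameter of the method, Theorem 4.3 shows that
$$\sum_k\min\Big\{\sqrt{\rho_k},\ \frac{\rho_k}{\gamma}\Big\}\ \le\ \Lambda(\gamma):=125\,m(m+1)\ln\Big(1+\frac1{\gamma m\epsilon^2}\Big). \tag{1.3}$$
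The sum is over the unsuccessful calls, and nothing is assumed about the number or quality of the cuts. There are three consequences.

1. With $\gamma=1$, the total budget has the order of (1.2), but the $k$th call is credited with $\sqrt{\rho_k}$ instead of $1$.
2. Under the conditioning assumption, the number of cuts is $O(\min\{\tau m/\epsilon^2,\ m^2\sqrt{\tau p_{\max}}\ln(1/\epsilon)\})$.
3. If moreover every unsuccessful call admits at least $p\ge\tau$ cuts, the number of Newton steps is $O(1+\min\{\tau m/(p\epsilon^2),\ m^2\sqrt{\tau/p}\,\ln(1/\epsilon)\})$.

For example, with constant $\tau$ and $m$ cuts per call, the iteration counts are as follows.

| Result | Iterations |
|---|---|
| Toh, Zhao, and Sun [20] | $O^*(m^4\ln m/\epsilon^2)$ |
| Best single-cut bound [16] | $O(\min\{m/\epsilon^2,\ m^2\ln(1/\epsilon)\})$ |
| Theorem 4.4 | $O(\min\{1/\epsilon^2,\ m^{3/2}\ln(1/\epsilon)\})$ |

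Theorem 5.6 shows that no method can bound the number of calls of the kind described in item 3 by a quantity of smaller order than ours. It allows the oracle to adapt to earlier calls. It assumes $\tau\ge2$, $\epsilon\le1/4$, and a restriction on $p/\tau$ that holds for all $\tau\le p\le m$ once $m$ is large.

Our algorithm differs from that of [20]. It reweights the cuts, its test points need not be close to a center, and the Gram matrices are formed with its own Hessian. When all $\rho_k$ are bounded, it does not improve on the order of (1.2). We work in exact arithmetic and claim no gain in arithmetic cost over [9, 16].

Several ingredients come from earlier work. A proximal term in the analytic barrier was used by Nesterov [15], and for $\gamma=1$ our proximal parameter agrees, up to constants, with the one in the regularized determinant of [16]. Infeasible Newton steps for analytic centers are described in [4]. Our update of the slack estimates is one step of the Cohen–Peng iteration for $\ell_1$ Lewis weights [5]; Lewis weights were brought into interior point methods by Lee and Sidford [10]. The potential in section 4 is modeled on the dual of the inscribed ellipsoid problem of [19], regularized as in confidence-weighted learning [6]. For a fixed Euclidean metric, the $1/\epsilon^2$ branch of item 3 is what a perceptron step along the averaged normals gives. The lower bound uses a resisting oracle in the sense of [14].

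We use the following notation. Let $n=m(m+1)/2$, let **svec** be a linear isometry from $\mathcal S^m$ onto $\mathbb R^n$, and let **smat** be its inverse. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. The vector of ones is $e$, and the coordinate vectors are $e_i$. We identify a point $Y$ with $y=\mathbf{svec}(Y-I/2)$ and a cut matrix $A_i$ with the unit vector $a_i=\mathbf{svec}A_i$.

The standing assumptions are those of [20].

A1. $\Gamma$ is convex.

A2. Every $Y\in\Gamma$ satisfies $0\preceq Y\preceq I$.

A3. For some $y^c$ and some $\epsilon>0$, the ball $\{y:\|y-y^c\|\le\epsilon\}$ lies in $\Gamma$.

In particular, $\|y^c\|^2\le m/4$ and $\epsilon\le1/2$.

Section 2 states the algorithm. Section 3 shows that one update per call keeps the weights under control. Section 4 bounds a potential from both sides and derives the complexity results. Section 5 proves the lower bound.

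## 2. A weighted multiple-cut cutting plane method.

Let $\mathcal A^Ty\le c$ be the system of the $N_k$ cuts collected before the $k$th call, with $a_i$ the $i$th column of $\mathcal A$. Given $\mu>0$ and weights $w_i>0$, the *weighted proximal analytic center* of this system minimizes
$$\frac\mu2\|y\|^2-\sum_{i=1}^{N_k}w_i\ln(c_i-a_i^Ty).$$
It is characterized by
$$s_i\pi_i=w_i\quad(i=1,\dots,N_k),\qquad \mathcal A^Ty+s=c,\qquad \mathcal A\pi+\mu y=0,\qquad s,\pi>0. \tag{2.1}$$

The algorithm stores two positive numbers $d_i,t_i$ for each cut. With $D=\operatorname{diag}(d)$, they define the estimates $s=\gamma t$ and $\pi=Ds$, and the weights $w_i=s_i\pi_i$. The Hessian at these slack estimates is
$$H_k=\mu I+\mathcal AD\mathcal A^T. \tag{2.2}$$
A Newton step for (2.1) from these estimates leads to a point $(y',s',\pi')$ with $s'=c-\mathcal A^Ty'$, $\pi'=D(2s-s')$, and $\mathcal A\pi'+\mu y'=0$. Hence $H_ky'=\mathcal AD(c-2\gamma t)$. This $y'$ is our test point.

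Suppose that the oracle returns $p_k$ cuts, whose normals are the columns of $\mathcal B$. Their Gram matrix and *effective rank* are
$$M_k=\mathcal B^TH_k^{-1}\mathcal B,\qquad \rho_k=\frac{\operatorname{Tr}M_k}{\lambda_{\max}(M_k)}\in[1,p_k]. \tag{2.3}$$

**A weighted multiple-cut algorithm.**

*Step 0.* Choose $\gamma\ge1$ and $\mu>0$. Start with no cuts and $k=0$.

*Step 1.* (Newton step) Form $H_k$ and compute
$$y^k=H_k^{-1}\mathcal AD(c-2\gamma t). \tag{2.4}$$
In particular, $H_0=\mu I$ and $y^0=0$.

*Step 2.* Call the oracle at $Y_k=I/2+\mathbf{smat}\,y^k$, and stop if it accepts. Otherwise obtain the cuts $\mathcal B^Ty\le\mathcal B^Ty^k$.

*Step 3.* Compute $r_i=(a_i^TH_k^{-1}a_i)^{1/2}$ for the old cuts and $\hat r_j=((M_k)_{jj})^{1/2}$ for the new ones. Set
$$\theta_k=\frac1{40}\min\Big\{1,\frac{\sqrt{\rho_k}}\gamma\Big\},\qquad \alpha=\frac{\theta_k\sqrt{\rho_k}}{\operatorname{Tr}M_k},\qquad v=\alpha H_k^{-1}\mathcal B\hat r .$$

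*Step 4.* (Reweighting) For each old cut put
$$d_i^+=d_i\,\frac{t_i-a_i^Tv}{r_i},\qquad t_i^+=r_i. \tag{2.5}$$
Append the new cuts, with $d_j^+=\alpha$ and $t_j^+=\hat r_j$. Replace $(d,t)$ by $(d^+,t^+)$, increase $k$ by one, and return to Step 1.

No cut is shifted or deleted. Apart from finding $\rho_k$, an iteration needs one factorization of $H_k$ and $O(N_{k+1}n^2+n^3)$ operations, which is the order of a dense Newton step in [20].

Since $\|\hat r\|^2=\operatorname{Tr}M_k$, both $\|M_k\|_F^2$ and $\hat r^TM_k\hat r$ are at most $\lambda_{\max}(M_k)\operatorname{Tr}M_k$. Therefore
$$\alpha\|M_k\|_F\le\theta_k,\qquad v^TH_kv\le\theta_k^2,\qquad \alpha\operatorname{Tr}M_k=\theta_k\sqrt{\rho_k}. \tag{2.6}$$
These relations explain the speedup. The first two say that the whole group disturbs the algorithm no more than a single cut may. The third quantity, which is larger by the factor $\sqrt{\rho_k}$, will be the first-order gain in potential.

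## 3. Stability of the weights.

We show that $d$ stays positive and that $t$ stays close to $r$. Let
$$\Delta_k=H_k^{-1/2}H_{k+1}H_k^{-1/2}-I,\qquad \beta_0=0,\qquad \beta_{k+1}=\|\Delta_k\|_F .$$
Consider an iteration $k$ at which $d>0$. For the old cuts define
$$u_i=\frac{H_k^{-1/2}a_i}{r_i},\qquad \sigma_i=d_ir_i^2,\qquad \eta_i=\frac{t_i}{r_i}-1,\qquad \delta_i=\frac{a_i^Tv}{r_i}.$$
The last of these is defined only if the call is unsuccessful. The $u_i$ are unit vectors, and (2.2) gives
$$\sum_i\sigma_iu_iu_i^T=I-\mu H_k^{-1}\preceq I. \tag{3.1}$$
We write $\|f\|_\sigma^2=\sum_i\sigma_if_i^2$.

**LEMMA 3.1.** *For every symmetric matrix $R$ and every vector $f$,*
$$\sum_i\sigma_i(u_i^TRu_i)^2\le\|R\|_F^2,\qquad \Big\|\sum_i\sigma_if_iu_iu_i^T\Big\|_F\le\|f\|_\sigma .$$

*Proof.* The first inequality follows from $(u_i^TRu_i)^2\le u_i^TR^2u_i$ and (3.1). For the second, take $R=\sum_i\sigma_if_iu_iu_i^T$. The Cauchy–Schwarz inequality and the first part give
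$$\|R\|_F^2=\sum_i\sigma_if_i\,u_i^TRu_i\le\|f\|_\sigma\|R\|_F.\qquad\square$$

**LEMMA 3.2.** *Suppose that $d>0$ at iteration $k$ and that $\beta_k\le1/8$. Then*
$$\max\{\|\eta\|_\infty,\|\eta\|_\sigma\}\le\tfrac35\beta_k .$$
*If the $k$th call is unsuccessful, then also $\max\{\|\delta\|_\infty,\|\delta\|_\sigma\}\le\theta_k$.*

*Proof.* There are no old cuts when $k=0$, so let $k\ge1$. By Step 4, $t_i^2=a_i^TH_{k-1}^{-1}a_i$ for every $i$. Hence
$$(1+\eta_i)^2=1+u_i^TRu_i,\qquad R=H_k^{1/2}H_{k-1}^{-1}H_k^{1/2}-I .$$
With $C=H_k^{1/2}H_{k-1}^{-1/2}$, we have $I+R=CC^T$ and $I+\Delta_{k-1}=C^TC$. Thus $\|R\|_F=\beta_k$. It follows that $1+\eta_i\ge\sqrt{7/8}\ge2/3$, and so
$$|\eta_i|=\frac{|u_i^TRu_i|}{2+\eta_i}\le\tfrac35|u_i^TRu_i| .$$
Together with Lemma 3.1, this proves both bounds on $\eta$. The bounds on $\delta$ follow from $\delta_i=u_i^TH_k^{1/2}v$, (2.6), and (3.1). $\square$

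**THEOREM 3.3.** *At every iteration, $d>0$ and $\beta_k\le1/8$. If the first $K$ calls are unsuccessful, then*
$$\sum_{k=0}^{K}\beta_k^2\le25\sum_{k=0}^{K-1}\theta_k^2. \tag{3.2}$$

*Proof.* The first assertion holds for $k=0$. Assume it for $k$, and let the $k$th call be unsuccessful. By (2.5) and Lemma 3.2,
$$d_i^+=d_i(1+\eta_i-\delta_i)\ge\tfrac9{10}d_i>0. \tag{3.3}$$
The new cuts receive $\alpha>0$. Moreover,
$$\Delta_k=\sum_i\sigma_i(\eta_i-\delta_i)u_iu_i^T+\alpha H_k^{-1/2}\mathcal B\mathcal B^TH_k^{-1/2}. \tag{3.4}$$
The last matrix has the same nonzero eigenvalues as $\alpha M_k$. Lemmas 3.1 and 3.2 and (2.6) therefore give
$$\beta_{k+1}\le\tfrac35\beta_k+2\theta_k\le\tfrac3{40}+\tfrac2{40}=\tfrac18 ,$$
which completes the induction.

By convexity of the square, the same recursion yields $\beta_{k+1}^2\le\frac35\beta_k^2+\frac25(5\theta_k)^2$. Summing over $k<K$ and using $\beta_0=0$ proves (3.2). $\square$

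## 4. Potential changes and complexity.

Put $x=Dt$. We measure progress by $\Phi_k=V_k-G_k$, where
$$V_k=\frac12\ln\det(H_k/\mu)+\frac12\sum_id_it_i^2,\qquad G_k=c^Tx+\frac{2\gamma-1}{2\mu}\|\mathcal Ax\|^2 .$$
The term $V_k$ grows as the ellipsoid defined by $H_k$ shrinks. The term $G_k$ controls the total slack, weighted by $x$, that a point of $\Gamma$ can have. The algorithm never evaluates either term. Note that $\Phi_0=0$.

We begin with a lower bound. The test point (2.4) makes all first-order effects of the reweighting cancel, leaving only the contribution of the new cuts.

**LEMMA 4.1.** *If the first $K$ calls are unsuccessful, then*
$$\Phi_K\ge\frac1{100}\sum_{k=0}^{K-1}\min\Big\{\sqrt{\rho_k},\frac{\rho_k}\gamma\Big\}.$$

*Proof.* Fix $k<K$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, Theorem 3.3 and (3.4) give
$$\ln\det H_{k+1}-\ln\det H_k\ \ge\ \sum_i\sigma_i(\eta_i-\delta_i)+\alpha\operatorname{Tr}M_k-\beta_{k+1}^2 .$$
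By (3.3), the sum $\sum_i d_it_i^2$ changes by
$$\sum_i\sigma_i\big[(1+\eta_i-\delta_i)-(1+\eta_i)^2\big]+\alpha\operatorname{Tr}M_k .$$
The terms linear in $\eta$ cancel when these expressions are added, so
$$V_{k+1}-V_k\ge\alpha\operatorname{Tr}M_k-\sum_i\sigma_i\delta_i-\tfrac12\|\eta\|_\sigma^2-\tfrac12\beta_{k+1}^2. \tag{4.1}$$

Next consider $G_k$. By Step 4, the updated vector $x^+$ consists of $x-D\mathcal A^Tv$ followed by $\alpha\hat r$. Using $\alpha\mathcal B\hat r=H_kv$ and (2.4), we find
$$\mathcal A^+x^+=\mathcal Ax-\mathcal AD\mathcal A^Tv+H_kv=\mathcal Ax+\mu v,$$
$$(c^+)^Tx^+-c^Tx=v^T(H_ky^k-\mathcal ADc)=-2\gamma\,v^T\mathcal Ax .$$
Also $v^T\mathcal Ax=\sum_i\sigma_i(1+\eta_i)\delta_i$ and $\mu\|v\|^2\le\theta_k^2$. Consequently,
$$G_{k+1}-G_k=-v^T\mathcal Ax+(\gamma-\tfrac12)\mu\|v\|^2\le-\sum_i\sigma_i(1+\eta_i)\delta_i+(\gamma-\tfrac12)\theta_k^2. \tag{4.2}$$

Subtract (4.2) from (4.1). The sum $\sum_i\sigma_i\delta_i$ cancels, and $\sum_i\sigma_i\eta_i\delta_i\ge-\frac12\|\eta\|_\sigma^2-\frac12\theta_k^2$. By (2.6) and Lemma 3.2,
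$$\Phi_{k+1}-\Phi_k\ge\theta_k\sqrt{\rho_k}-\gamma\theta_k^2-\tfrac9{25}\beta_k^2-\tfrac12\beta_{k+1}^2 .$$
Now sum over $k$ and apply (3.2). Since $\gamma\ge1$ and $\gamma\theta_k\le\sqrt{\rho_k}/40$,
$$\Phi_K\ge\sum_{k<K}\big(\theta_k\sqrt{\rho_k}-23\gamma\theta_k^2\big)\ge\frac{17}{40}\sum_{k<K}\theta_k\sqrt{\rho_k}.$$
The lemma follows from the definition of $\theta_k$, because $17/1600>1/100$. $\square$

The upper bound comes from the ball inside $\Gamma$. It does not depend on the number of cuts.

**LEMMA 4.2.** *Under* A1–A3, *at every iteration,*
$$\Phi_k\le\frac{\mu m}{8\gamma}+\frac{3n}2\max\Big\{0,\ \ln\frac4{\mu\epsilon^2}\Big\}.$$

*Proof.* Write the eigenvalues of $H_k$ as $\mu\exp(2z_l)$ with $z_l\ge0$, $l=1,\dots,n$. By Lemma 3.2 and Theorem 3.3, $\frac34r_i\le t_i\le\sqrt2\,r_i$. Taking the trace in (3.1), we get
$$V_k\le\sum_lz_l+\sum_i\sigma_i=\sum_l\big(z_l+1-\exp(-2z_l)\big)\le3\sum_lz_l. \tag{4.3}$$
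As $\|a_i\|=1$, we have $r_i=\|H_k^{-1/2}a_i\|\ge a_i^TH_k^{-1/2}a_i$. Hence
$$e^Tx\ge\tfrac34\sum_id_ir_i\ge\tfrac34\operatorname{Tr}\big((H_k-\mu I)H_k^{-1/2}\big)=\tfrac32\sqrt\mu\sum_l\sinh z_l. \tag{4.4}$$
Assumption A3 implies $c_i\ge a_i^Ty^c+\epsilon$. Since $x>0$, completing the square gives
$$G_k\ge\epsilon\,e^Tx-\frac{\mu\|y^c\|^2}{2(2\gamma-1)}\ge\epsilon\,e^Tx-\frac{\mu m}{8\gamma}. \tag{4.5}$$
With $\kappa=\epsilon\sqrt\mu/2$, inequalities (4.3)–(4.5) yield
$$\Phi_k\le\frac{\mu m}{8\gamma}+3\sum_l(z_l-\kappa\sinh z_l).$$
If $\kappa\ge1$, every summand is nonpositive. If $\kappa<1$, the function $z-\kappa\sinh z$ on $z\ge0$ is largest at $\cosh z=1/\kappa$, where it equals
$$\ln(1/\kappa)+\ln\big(1+\sqrt{1-\kappa^2}\big)-\sqrt{1-\kappa^2}\le\ln(1/\kappa).\qquad\square$$

Comparing the two bounds gives the main result. Recall from (1.3) that $\Lambda(\gamma)=250\,n\ln(1+1/(\gamma m\epsilon^2))$.

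**THEOREM 4.3.** *Suppose that* A1–A3 *hold. Let $\gamma\ge1$ and $\mu=4\gamma m/(1+\gamma m\epsilon^2)$. Then the algorithm stops with a point of $\Gamma$, and its unsuccessful calls satisfy*
$$\sum_k\min\Big\{\sqrt{\rho_k},\frac{\rho_k}\gamma\Big\}\le\Lambda(\gamma).$$
*For the choice $\mu=4\gamma m$, which does not require knowledge of $\epsilon$, the same holds with right-hand side $\Lambda(\gamma)+100n$.*

*Proof.* Let $u=1/(\gamma m\epsilon^2)$. For the first choice of $\mu$,
$$\frac4{\mu\epsilon^2}=1+u,\qquad \frac{\mu m}{8\gamma}=\frac{m^2}2\,\frac u{1+u}\le n\ln(1+u).$$
Lemma 4.2 then gives $\Phi_k\le\frac52n\ln(1+u)$. For the second choice it gives $\Phi_k\le n+\frac32n\ln(1+u)$. By Lemma 4.1, every partial sum obeys the stated bound. Each term is at least $1/\gamma$, so only finitely many calls are unsuccessful. $\square$

To compare with [20], we state its conditioning assumption for the matrices (2.3) and keep its label. Its assumption A4, that $p_{\max}\le m$, is not needed.

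A5. For a fixed $\tau\ge1$, every admitted group satisfies $\lambda_{\max}(M_k)\le\tau\operatorname{Tr}(M_k)/p_k$.

This says that $\rho_k\ge p_k/\tau$. It always holds with $\tau=p_{\max}$, so we may assume $\tau\le p_{\max}$.

**THEOREM 4.4.** *Suppose that* A1–A3 *hold, and let $\mu=4\gamma m/(1+\gamma m\epsilon^2)$.*

(i) *If $\gamma=1$, then $\sum_k\sqrt{\rho_k}\le\Lambda(1)$. In particular, the algorithm takes at most $1+\Lambda(1)$ Newton steps.*

(ii) *If* A5 *holds and $\gamma=\sqrt{p_{\max}/\tau}$, then the total number of cuts is at most*
$$\sqrt{\tau p_{\max}}\;\Lambda(\gamma)\le\frac{125\,\tau(m+1)}{\epsilon^2}.$$

(iii) *If* A5 *holds, $p\ge\tau$, and $\gamma=\sqrt{p/\tau}$, then the number of calls that admit at least $p$ cuts is at most*
$$K^*:=250\,n\sqrt{\frac\tau p}\;\ln\Big(1+\frac{\sqrt{\tau/p}}{m\epsilon^2}\Big)\le\frac{125\,\tau(m+1)}{p\,\epsilon^2}. \tag{4.6}$$
*If every unsuccessful call is of this kind, the algorithm takes at most $1+K^*$ Newton steps.*

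*Proof.* Part (i) follows from Theorem 4.3 and $\rho_k\ge1$. In (ii), we have $\rho_k\ge p_k/\tau$ and $p_k/\tau\le\gamma^2$, so the $k$th term in Theorem 4.3 is at least $p_k/(\tau\gamma)$. In (iii), a call with $p_k\ge p$ has $\rho_k\ge\gamma^2$ and contributes at least $\gamma$. The simplified bounds use $\ln(1+u)\le u$. $\square$

*Remark.* The algorithm and the proof of Theorem 4.3 remain valid if $\rho_k$ is replaced throughout by any number between $1$ and the effective rank, since (2.6) is preserved. Under A5 one may use $\max\{1,p_k/\tau\}$, and Theorem 4.4 continues to hold.

*Remark.* The oracle in [20] is called only at points with $0\prec Y\prec I$ that satisfy all earlier cuts strictly. This can be arranged here as well. If $Y_k$ is not such a point, an earlier cut or an eigenvector of $Y_k$ supplies a valid cut through $Y_k$, which we use in place of a call. The proofs use only the validity of the cuts, so the bounds on oracle calls and on cuts obtained from the oracle persist. The extra Newton steps enter Theorem 4.3 with $\rho_k=1$.

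## 5. A matching lower bound.

We now show that the order of $K^*$ in (4.6) cannot be improved by choosing other test points or another metric. Symbols introduced in this section are local to it.

A *method* is any measurable rule, deterministic or randomized, that selects from the earlier replies a test point $y$ and a positive definite matrix $H$ of order $n$. It continues until a test point is accepted. A reply is *admissible* if it consists of $p$ unit normals, the columns of a matrix $\mathcal B$, and $\mathcal B^TH^{-1}\mathcal B$ satisfies the inequality in A5. Repeated normals are allowed, although we use none when $\tau<4$. The oracle must answer correctly for one fixed set $\Gamma$, but its choice of cuts may depend on $H$ and on the earlier calls. Both our algorithm and that of [20] are methods in this sense.

Throughout the section we assume
$$m\ge2,\qquad 2\le\tau\le p,\qquad 0<\epsilon\le\tfrac14,\qquad (p/\tau)^{3/2}\ln n\le10^{-6}n. \tag{5.1}$$
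Put $\rho=p/\tau$ and $q=\lceil p/\lfloor\tau/2\rfloor\rceil$. Then $q\le5\rho$ and $40q\le n$.

The target will be hidden in a shrinking simplex. At each step one facet moves inward by about $\sqrt q$ times its distance from the centroid. This shrinks the simplex only by a factor $1-O(\sqrt q/n)$, yet it validates $q$ nearly orthogonal cuts. To make them nearly orthogonal in an arbitrary metric, we perturb the facet normals slightly. The first lemma supplies the perturbations, using a regularized form of the $\ell_1$ Lewis weights [5].

**LEMMA 5.1.** *Let $d$ be an integer with $1\le d\le n/8$, and let $W\subset\mathbb R^n$ be a subspace of codimension at most $d$. For more than $n/2$ indices $i$, there is a unit vector $b\in W$ with $\|b-e_i\|_\infty\le8d/n$.*

*Proof.* After shrinking $W$, we may write $W=\{b:\sum_lb_lv_l=0\}$, where $v_1,\dots,v_n$ span $\mathbb R^d$. Let $P(s)=\sum_lv_lv_l^T/s_l$, and minimize $\ln\det P(s)+e^Ts$ over $s\ge(d/n)e$. A minimizer exists, because the objective is at least $\max_ls_l-d\ln\max_ls_l$ plus a constant.

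At the minimizer put $r_l^2=v_l^TP^{-1}v_l$. The $l$th partial derivative is $1-r_l^2/s_l^2$. Hence $r_l\le s_l$, with equality if $s_l>d/n$. Since $\sum_lr_l^2/s_l=d$, fewer than $n/2$ indices have $s_l>\eta:=2d/n$.

For any other index $i$, we have $r_i\le\eta$. Define $z_l=-v_l^TP^{-1}v_i/s_l$. Then $e_i+z\in W$, and
$$|z_l|\le\frac{r_lr_i}{s_l}\le\eta,\qquad \|z\|^2\le\frac nd\sum_l\frac{(v_l^TP^{-1}v_i)^2}{s_l}=\frac nd\,r_i^2\le2\eta .$$
Thus $1-\eta\le\|e_i+z\|\le1+2\eta$. As $\eta\le1/4$, the vector $b=(e_i+z)/\|e_i+z\|$ satisfies $\|b-e_i\|_\infty\le3\eta/(1-\eta)\le4\eta$. $\square$

**LEMMA 5.2.** *Let $w\in\mathbb R^n$ and $\Sigma\succ0$. There is a set $J$ of at least $n/2$ indices such that, for each $i\in J$, there are vectors $g_1,\dots,g_q$ orthogonal to $w$ with the following properties.*

(a) *Each has squared norm $1+1/q$. The matrix $(g_j^T\Sigma g_l)_{j,l}$ has constant diagonal, and its largest eigenvalue is at most twice the diagonal entry.*

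(b) *Each can be written as $g_j=e_i/\sqrt q+f_j+z_j$, where*
$$f_j\ge0,\qquad e^Tf_j\le\sqrt2,\qquad \|z_j\|_\infty\le100q/n,\qquad \|z_j\|^2\le500q/n .$$

*Proof.* Let $\zeta=40q/n$. Say that $b$ is *near* $i$ if $\|b\|=1$, $b\perp w$, and $\|b-e_i\|_\infty\le\zeta$. For such a vector, $\|b-e_i\|^2=2(1-e_i^Tb)\le2\zeta$.

Let $\nu_i$ be the minimum of $b^T\Sigma b$ over the vectors near $i$, with $\nu_i=\infty$ if there are none. Let $\nu$ be the $\lceil n/2\rceil$th smallest of the $\nu_i$. It is finite by Lemma 5.1 with $d=5q$. Both $J=\{i:\nu_i\le\nu\}$ and $J'=\{i:\nu_i\ge\nu\}$ have at least $n/2$ elements.

Fix $i\in J$, and choose $b_0$ near $i$ with $b_0^T\Sigma b_0\le\nu$. Suppose that $b_0,\dots,b_{j-1}$ have been chosen, where $j\le2q$. The subspace orthogonal to $w$ and to all $b_l$ and $\Sigma b_l$ with $l<j$ has codimension at most $5q$. By Lemma 5.1, it contains a vector $b_j$ near some index of $J'$.

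We obtain orthonormal vectors $b_0,\dots,b_{2q}$ that are also $\Sigma$-orthogonal. Put $\lambda_j=b_j^T\Sigma b_j$. After relabeling $b_1,\dots,b_{2q}$,
$$\lambda_0\le\nu\le\lambda_1\le\dots\le\lambda_{2q}.$$
We pair these vectors as in the classical construction of a spherical section of an ellipsoid. For $j=1,\dots,q$, choose $\varphi_j\in[0,\pi/2]$ with $\lambda_j\cos^2\varphi_j+\lambda_{q+j}\sin^2\varphi_j=\lambda_q$, and set
$$g_j=b_0/\sqrt q+(\cos\varphi_j)b_j+(\sin\varphi_j)b_{q+j}.$$
The matrix in (a) is $\lambda_qI+(\lambda_0/q)ee^T$. Its largest eigenvalue is $\lambda_q+\lambda_0\le2\lambda_q$, which proves (a).

For (b), replace each of the three vectors in $g_j$ by the coordinate vector it is near, and let $z_j$ be the remainder. Then $\|z_j\|_\infty\le(1+\sqrt2)\zeta$ and $\|z_j\|^2\le2(1+\sqrt2)^2\zeta$, which give the stated bounds. $\square$

The conditions in Lemma 5.2 are semialgebraic, so we may fix a measurable choice of $J$, $g_j$, and $z_j$.

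We next construct a random target. Let
$$h=6\sqrt q,\qquad \omega=1-\frac hn,\qquad K=\Big\lfloor\frac n{4h}\ln\Big(1+\frac m{2^{15}hn\epsilon^2}\Big)\Big\rfloor,\qquad \epsilon_k=\epsilon\,\omega^{k-K}.$$
By (5.1), $h/n\le1/2$. Draw $i_0,\dots,i_{K-1}$ independently and uniformly from $\{1,\dots,n\}$, and set
$$x^0=0,\qquad x^{k+1}=x^k+h\epsilon_k\,(e_{i_k}-e/n).$$
Independently, draw a uniformly distributed orthogonal matrix $Q$ of order $n$. Let $\Gamma$ be the ball of radius $\epsilon$ about $Qx^K$. Until Lemma 5.5, we express all vectors and matrices in the basis formed by the columns of $Q$, so that the center is $x^K$. This change of basis does not affect admissibility.

The vector $x^k-\epsilon_ke$ increases by $h\epsilon_ke_{i_k}$ at step $k$. Therefore, componentwise,
$$x^K-x^k\ge\epsilon_k(he_{i_k}-e)\qquad(k<K). \tag{5.2}$$
Every vector $z_j$ from Lemma 5.2 satisfies
$$|z_j^T(x^{l+1}-x^l)|\le\kappa\epsilon_l,\qquad \kappa:=\frac{200hq}n\le\frac{14000\,\rho^{3/2}}n\le\frac1{24\ln n}. \tag{5.3}$$

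Divide $\{0,\dots,K-1\}$ into consecutive *periods* of length $2n^2$, the last possibly shorter. Call $k$ *active* if it is among the first $n^2$ elements of its period. At least $K/2$ values are active. Let $k'$ be one more than the last element of the period containing $k$.

The oracle keeps a counter $k$, initially $0$. When called with $(y,H)$, it repeats the following steps until it replies or $k=K$.

1. Apply Lemma 5.2 with $w=y-x^k$ and $\Sigma=H^{-1}$. If $k$ is not active or $i_k\notin J$, increase $k$ by one and start over.
2. Take the vectors $g_j,z_j$ for $i=i_k$, and test whether
$$z_j^T(x^{k'}-x^{k+1})\ge-\epsilon_k,\qquad j=1,\dots,q. \tag{5.4}$$
If not, set $k:=k'$ and start over.
3. Increase $k$ by one and reply with $p$ of the normals $-g_j/\|g_j\|$, using each at most $\lfloor\tau/2\rfloor$ times. We call this a *regular reply*.

Once $k=K$, the oracle answers in any correct way. Let $N\le K$ be the number of regular replies. They are the replies to the first $N$ calls.

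**LEMMA 5.3.** *Every regular reply is admissible, and each of its cuts strictly separates the test point from $\Gamma$.*

*Proof.* By Lemma 5.2(a), the Gram matrix of the reply has constant diagonal. Using each normal at most $\lfloor\tau/2\rfloor$ times multiplies the largest eigenvalue by at most this factor. That eigenvalue is therefore at most $\tau$ times the diagonal entry, so the reply is admissible.

Let $k$ be the counter value used to form the reply. If $k'<K$, then $k'-k\ge n^2$, and so
$$\sum_{l=k'}^{K-1}\epsilon_l\le\frac nh\,\omega^{n^2}\epsilon_k\le n\exp(-n)\,\epsilon_k\le\epsilon_k .$$
If $k'=K$, this sum is empty. We apply (5.3) to step $k$ and to the steps $l\ge k'$, and (5.4) to the steps in between. This gives $z_j^T(x^K-x^k)\ge-(1+2\kappa)\epsilon_k$.

The vector $e_{i_k}/\sqrt q+f_j$ is nonnegative, and $g_j\perp y-x^k$. Hence (5.2) yields
$$g_j^T(x^K-y)=g_j^T(x^K-x^k)\ge\Big(\frac{h-1}{\sqrt q}-\sqrt2-1-2\kappa\Big)\epsilon_k\ge2\epsilon .$$
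As $\|g_j\|\le\sqrt2$, we have $g_j^T(\tilde y-y)>0$ for all $\tilde y\in\Gamma$. $\square$

**LEMMA 5.4.** *For every method, $\mathbb EN\ge K/8$.*

*Proof.* Fix $Q$ and the random choices of the method. If necessary, extend the method arbitrarily to all sequences of replies. Consider a period with $L\le n^2$ active values, and condition on the indices drawn in earlier periods. These determine the call that is pending when the period begins, because each test (5.4) involves no index beyond its own period.

Consider the hypothetical run through this period in which the test (5.4) is omitted. In that run, the set $J$ used at counter value $k$ depends only on the $i_l$ with $l<k$. Each active value thus produces a reply with probability at least $1/2$. The number of replies is at most $L$ and has mean at least $L/2$.

In the same run, the vectors $z_j$ formed at $k$ depend only on the $i_l$ with $l\le k$. Given these indices,
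$$Z=z_j^T(x^{k'}-x^{k+1})/\epsilon_k=\sum_{l=k+1}^{k'-1}h\omega^{l-k}\,z_j^T(e_{i_l}-e/n)$$
is a sum of independent variables with mean zero and absolute value at most $\kappa$. Its variance satisfies
$$\operatorname{Var}Z\le\frac{h^2\|z_j\|^2}{n(1-\omega^2)}\le h\|z_j\|^2\le\tfrac52\kappa .$$
Bernstein's inequality [3, Chapter 2] and (5.3) give
$$\Pr(Z<-1)\le\exp\Big(-\frac1{2\operatorname{Var}Z+2\kappa/3}\Big)\le\exp\Big(-\frac1{6\kappa}\Big)\le n^{-4}.$$
There are at most $qn^2\le n^3$ such sums in the period. With probability at least $3/4$, all replies of the hypothetical run therefore satisfy (5.4), and then the actual run coincides with it.

The period thus contributes at least $L/2-L/4$ to $\mathbb EN$. Summing over the periods proves the lemma. $\square$

It remains to check A2.

**LEMMA 5.5.** *The ball $\Gamma$ satisfies* A2 *with probability at least $15/16$.*

*Proof.* The increments of $x^k$ are independent and have mean zero. Since $1/\omega\le\exp(2h/n)$, the definition of $K$ gives
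$$\mathbb E\|x^K\|^2\le h^2\sum_{k<K}\epsilon_k^2=h^2\epsilon^2\,\frac{\omega^{-2K}-1}{1-\omega^2}\le hn\epsilon^2\big(\exp(4hK/n)-1\big)\le\frac m{2^{15}} .$$
By Markov's inequality, $\|x^K\|\le\sqrt m/32$ with probability at least $31/32$.

Given $x^K\ne0$, the vector $u=Qx^K/\|x^K\|$ is uniform on the unit sphere. We use two standard facts. First, $\Pr(|a^Tu|\ge s)\le2\exp(-ns^2/2)$ for every unit vector $a$ [2, Lemma 2.2]. Second, there is a set of at most $9^m$ unit vectors $v\in\mathbb R^m$ such that $\|U\|\le2\max_v|v^TUv|$ for every $U\in\mathcal S^m$ [22, Lemmas 5.2 and 5.4].

Take $a=\mathbf{svec}(vv^T)$ and $s=4/\sqrt m$. It follows that $\|\mathbf{smat}\,u\|\le8/\sqrt m$, except with probability at most $2\cdot9^m\exp(-4m)$. This is below $1/32$, since (5.1) forces $m\ge3$.

With probability at least $15/16$, we therefore have $\|\mathbf{smat}(Qx^K)\|\le1/4$. Since $\epsilon\le1/4$, every $Y\in\Gamma$ then satisfies $\|Y-I/2\|\le1/2$. $\square$

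**THEOREM 5.6.** *There is an absolute constant $c_0>0$ with the following property. Suppose that* (5.1) *holds, and let $K^*$ be as in* (4.6). *For every method, there are a set $\Gamma$ satisfying* A1–A3 *and a correct oracle for it such that the run begins with at least $c_0K^*-1$ unsuccessful calls, each of which returns an admissible group of $p$ cuts. For a randomized method, the bound holds for the expected number of these calls.*

*Proof.* Since $N\le K$, Lemmas 5.4 and 5.5 imply
$$\mathbb E\big[N\cdot\mathbf 1_{\{\text{A2 holds}\}}\big]\ge K/8-K/16=K/16 .$$
The matrix $Q$ and the indices $i_k$ are independent of the random choices of the method. We can therefore fix them so that A2 holds and the mean of $N$ is at least $K/16$. Assumptions A1 and A3 hold by construction. By Lemma 5.3, the oracle is correct and its first $N$ replies are admissible.

Finally, $h\le14\sqrt\rho$ and $n\le m^2$. Using $\ln(1+su)\ge s\ln(1+u)$ for $0\le s\le1$, we obtain
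$$K+1\ge\frac n{56\sqrt\rho}\ln\Big(1+\frac{2^{-19}}{\sqrt\rho\,m\epsilon^2}\Big)\ge\frac{2^{-19}}{56\cdot250}\,K^*.\qquad\square$$

Under (5.1), Theorems 4.4(iii) and 5.6 determine the best possible bound on the number of calls with $p$ well-conditioned cuts, up to a constant factor and an additive constant. The upper bound also holds when $\tau<2$ or when $p/\tau$ exceeds the range in (5.1). We do not know whether it is optimal there.
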